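# Confounding and Dimension Determination in Functional Data at an Arbitrary Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite dimensional functional signal cannot be separated from noise of unknown covariance by second order methods, and description length criteria for its dimension have been justified by letting the noise vanish. We show that the dimension can be recovered at any fixed noise level. The noise is taken to be independent of the signal and infinitely divisible, with unknown Gaussian covariance and unknown jump measure. Under tail conditions, the only obstruction is the transfer of a Gaussian component from signal to noise. The condition on the noise is sharp, and it is void for jumps that avoid finite dimensional subspaces. We construct finite sample tests, a strongly consistent selection rule, and a least squares criterion that recovers the signal space at rate $n^{-1/2}$. For bounded signals we also find the minimax rate for the signal covariance, and the order of the weakest signal whose dimension can be determined.

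**Keywords:** Confounding, consistency, dimension determination, infinite divisibility, minimax rate, zeros of entire functions.

# 1 Introduction

Functional observations are usually treated as random elements of the Hilbert space $\mathcal H=\mathcal L^2_{[0,\tau]}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and are summarized by the leading terms of a Karhunen–Loève expansion. When the curves are recorded with error that expansion need not terminate, even if the phenomenon being measured has few degrees of freedom. One then writes

$$X(t)=Y(t)+\delta Z(t),\tag{1}$$

where the signal $Y$ varies in an unknown space $S$ of finite dimension $\kappa$ and $Z$ is noise. The problem is to determine $\kappa$ from independent copies $X_1,\dots,X_n$ of $X$.

Hall and Vial (2006) pointed out that signal and noise are confounded in (1). They concluded that the full noise variance cannot be estimated and that conventional tests of dimension will be ineffective. Poskitt and Sengarapillai (2009) proposed description length criteria, with a consistency theorem in which $\delta\to0$ as the sample grows. They left open what the dimension should mean when $\delta$ is not small.

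Later solutions restrict the second order structure. Bathia et al. (2010) use serial correlation that is present in the signal and absent from the noise. Li et al. (2013) and Chakraborty and Panaretos (2022) take the errors at different grid points to be uncorrelated, and Descary and Panaretos (2019) take the noise covariance to be banded. A separate literature leaves the covariance free but requires Gaussian noise. It runs from Reiersøl (1950) to non-Gaussian component analysis (Blanchard et al., 2006; Goyal and Shetty, 2019). In deconvolution with an unknown error law, Delaigle and Hall (2016) assume symmetric errors and Gassiat et al. (2022) assume that the noise splits into two independent blocks.

In this paper the noise may have any covariance, and it need not be Gaussian, symmetric or small. We ask that it be independent of the signal and infinitely divisible, as is every limit of sums of independent, individually negligible disturbances. Subject to tail conditions, $\kappa$ and $S$ are then identified unless a Gaussian direction can be split off from the signal, in which case identification is impossible. For bounded signals the laws of both components are identified. We give procedures that recover these quantities and determine how weak a signal can be resolved.

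The main device is that the moment generating function of infinitely divisible noise has no complex zeros. Any zero seen in the data belongs to the signal, and the gradient at a zero lies in the complex span of $S$. Zeros are a classical tool in the arithmetic of distributions (Linnik and Ostrovskii, 1977), and were used for blind image deconvolution by Lane and Bates (1987). Here they yield a substitute for the covariance operator whose range is exactly $S$.

Section 2 sets out the model and defines the dimension. Section 3 contains three lemmas, from which Section 4 derives identification. Section 5 treats selection criteria and Section 6 the minimax theory. All proofs are in the Appendix.

# 2 Signals and Noises

## 2.1 The Model

Our arguments apply in any real separable Hilbert space, including $\mathbb R^T$ for curves observed on a grid. Since $\delta$ is fixed we absorb it into $Z$.

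A *signal* is a random element $Y$ carried by a translate of a finite dimensional subspace. The smallest such subspace is denoted by $S=S(Y)$, and its dimension by $\dim Y$. A *noise* is an infinitely divisible random element $Z$. Its characteristic function is $\varphi_Z=e^\psi$, where

$$\psi(u)=i\langle a,u\rangle-\tfrac12\langle u,\Sigma u\rangle+\int k(u,x)\,\nu(dx),\qquad k(u,x)=e^{i\langle u,x\rangle}-1-i\langle u,x\rangle 1_{\{\|x\|\le1\}}.\tag{2}$$

Here $\Sigma$ is a covariance operator and the Lévy measure $\nu$ satisfies $\nu\{0\}=0$ and $\int\min(1,\|x\|^2)\nu(dx)<\infty$ (Parthasarathy, 1967, Chapter VI). None of $a,\Sigma,\nu$ is known.

A *representation* of $X$ is an equality in law $X=Y+Z$ with $Y$ a signal and $Z$ an independent noise. Constants can be moved into $Z$, so except in Section 6 we suppose that $Y$ takes values in $S(Y)$.

Example 1: Every Gaussian process in $\mathcal H$ is a noise, with $\nu=0$.

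Example 2: Spurious peaks that arrive as a Poisson stream, with independent random positions, heights and shapes, form a noise. A Gaussian baseline may be added. This is a natural description of contamination in a mass spectrum.

Example 3: A Lévy process on $[0,\tau]$ is a noise. Its Lévy measure in $\mathcal H$ is carried by multiples of the functions $1_{[s,\tau]}$, with $s$ uniformly distributed. These functions are linearly independent, so $\nu$ vanishes on every finite dimensional subspace. This includes the Cauchy process, which has no mean.

## 2.2 Dimension

**Definition 1** *Let $\mathcal M_k$ be the set of laws that have a representation with $\dim Y\le k$. The dimension of a law $P$ is $\kappa(P)=\min\{k:P\in\mathcal M_k\}$, with $\min\emptyset=\infty$.*

The definition involves only the observed process and needs no preassigned signal-to-noise ratio. The question is whether it returns the dimension of the signal that actually generated the data.

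There is one evident obstruction. If $Y=Y_0+G$ in law, with $G$ Gaussian and independent of $Y_0$ and with $\dim Y_0<\dim Y$, then $G$ can be counted as noise. We call $Y$ *reduced* if it has no such decomposition. Every bounded signal is reduced, and every signal becomes reduced after a Gaussian component has been moved into the noise.

**Assumption 1** *The law $P$ of $X$ has a representation $Y+Z$ in which $Y$ is reduced. We write $S=S(Y)$ and $\kappa=\dim Y$.*

# 3 Preliminary Results

The first lemma shows that jumps outside a space containing two rival signals play no part in confounding them. For a subspace $F$, let $Z_F$ be the noise obtained by replacing $\nu$ in (2) with its restriction to $F$.

**Lemma 1** *Let $Y+Z$ and $\tilde Y+\tilde Z$ be representations of the same law, with both signals taking values in a finite dimensional subspace $F$. Then $Y+Z_F$ and $\tilde Y+\tilde Z_F$ have the same law up to translation.*

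The second lemma is the familiar step in arguments of Reiersøl's type.

**Lemma 2** *Let $Y$ be reduced and $v\in\mathcal H$. Suppose there are $a_0,b\in\mathbb R$ and $c\in\mathcal H$ such that*

$$\varphi_Y(w+tv)=\varphi_Y(w)\exp\{ia_0t-t\langle c,w\rangle-bt^2\}\qquad(w\in\mathcal H,\ t\in\mathbb R).\tag{3}$$

*Then $v\perp S(Y)$.*

For $u,v\in\mathcal H$ and complex $z$, consider the exponentially tilted mean

$$R_{u,v}(z)=\frac{E[\langle v,Y\rangle e^{z\langle u,Y\rangle}]}{E[e^{z\langle u,Y\rangle}]}.$$

The third lemma says that its poles reveal every direction of the signal.

**Lemma 3** *Let $Y$ be reduced, with $E\exp(\|Y\|^\beta)<\infty$ for some $\beta>1$. Suppose that*

$$\oint_{|z|=\rho}z^lR_{u,v}(z)\,dz=0\tag{4}$$

*for every $u\in\mathcal H$, every integer $l\ge0$, and every circle $|z|=\rho$ on which the denominator of $R_{u,v}$ has no zero. Then $v\perp S(Y)$.*

# 4 Identification

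**Assumption 2** *For some $\beta>1$, $E\exp(\|Y\|^\beta)<\infty$. For every finite dimensional subspace $F$ and every $t>0$,*

$$\int_{F\cap\{\|x\|>1\}}e^{t\|x\|}\,\nu(dx)<\infty .$$

The condition on $\nu$ holds automatically in Examples 1 and 3, however heavy the tails of the Lévy process. It holds in Example 2 if the peaks have bounded norm, or if their law gives no mass to finite dimensional subspaces.

**Theorem 1** *Let Assumption 1 hold and let $\tilde Y+\tilde Z$ be any representation of $P$.*

*(a) Under Assumption 2, $S\subseteq S(\tilde Y)$. Hence $\kappa(P)=\kappa$, and $S$ is the signal space of every representation of that dimension.*

*(b) Under Assumption 2, if $Y$ and $\tilde Y$ are both bounded, then the two signals have the same law up to translation, and so do the two noises.*

*(c) Without any moment conditions, if the Lévy measures of $Z$ and $\tilde Z$ both vanish on all finite dimensional subspaces, then $S\subseteq S(\tilde Y)$.*

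Part (a) imposes no tail condition on the rival representation. Part (b) identifies the whole noise variance, including the part that lies in $S$. Part (c) shows that when the jumps are infinite dimensional, a reduced signal of any distribution is identified within that narrower class of noises.

The requirement of *all* exponential moments in Assumption 2 cannot be relaxed to any fixed number of them. Let $\xi$ be a Bernoulli variable with odds $s<1$. Then

$$\log E e^{it\xi}=\sum_{j\ge1}\frac{(-1)^{j+1}s^j}{j}\,(e^{ijt}-1),$$

a standard instance of quasi-infinite divisibility (Lindner et al., 2018). Let $Z_{\rm even}$ and $Z_{\rm odd}$ be compound Poisson variables with jumps of even and odd size $j$, respectively, at rates $s^j/j$. The display says that $\xi+Z_{\rm even}=Z_{\rm odd}$ in law. Multiplying by a fixed function gives a one dimensional signal that disappears completely. Both noises have exponential moments of every order below $\log(1/s)$, and $s$ can be arbitrarily small.

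# 5 Selection Criteria

## 5.1 Minimum Distance

Fix continuous functions $f_j:\mathcal H\to[0,1]$ whose integrals determine weak convergence, and put

$$d(P,Q)^2=\sum_{j\ge1}2^{-j}\Big(\int f_j\,dP-\int f_j\,dQ\Big)^2 .$$

Let $P_n$ be the empirical law, and let $\tilde k$ be the smallest minimizer of $n\,d(P_n,\mathcal M_k)^2+k\log n$.

**Theorem 2** *For every law $P$ on $\mathcal H$, $\tilde k\to\kappa(P)$ almost surely. The test that rejects $\kappa(P)\le k$ when*

$$\sqrt n\,d(P_n,\mathcal M_k)>\tfrac12+\sqrt{\tfrac12\log(1/\epsilon)}$$

*has level at most $\epsilon$ for every $n$, and its power tends to one whenever $\kappa(P)>k$. In particular, under Assumptions 1 and 2, $\tilde k=\kappa$ for all large $n$ almost surely.*

The construction follows the topological approach to inference of Donoho (1988) and Dembo and Peres (1994). Its statistical meaning comes from Theorem 1. It settles the existence of consistent selection rules and valid tests, but we know no efficient way to compute it. Lighter tails permit an explicit method.

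## 5.2 Least Squares

**Assumption 3** *For some $\beta>1$, both $E\exp(\|Y\|^\beta)$ and $\int_{\|x\|>1}\exp(\|x\|^\beta)\nu(dx)$ are finite.*

The value of $\beta$ need not be known, and the assumption is unaffected by rescaling the noise. For $u\in\mathcal H$ define

$$M_u(z)=E[e^{z\langle u,X\rangle}],\qquad N_u(z)=E[Xe^{z\langle u,X\rangle}].$$

To see why these are useful, take $Y=\pm f$ with equal probabilities and $\langle u,f\rangle\ne0$. Then $M_u$ vanishes at $z_0=i\pi/(2\langle u,f\rangle)$, and $N_u(z_0)=iE[e^{z_0\langle u,Z\rangle}]f$. This is a nonzero multiple of $f$ whatever the noise may be. By contrast, $f$ need not be close to any principal component of $X$.

A regression on the unit circle extracts this information without locating any zero. Define a nonnegative operator $K_u$ by

$$\langle v,K_uv\rangle=\inf_h\frac1{2\pi}\int_0^{2\pi}\big|\langle v,N_u(e^{i\phi})\rangle-h(e^{i\phi})M_u(e^{i\phi})\big|^2d\phi,\tag{5}$$

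where $h$ ranges over all polynomials and the inner product is extended bilinearly. The right side is a quadratic form, being the squared distance from a linear function of $v$ to a fixed subspace.

Choose a dense sequence $(u_j)$ in $\mathcal H$ and weights $\omega_j>0$ such that

$$\sum_j\omega_j\exp\exp\exp\|u_j\|<\infty,\tag{6}$$

and set $K=\sum_j\omega_jK_{u_j}$. These choices depend neither on $n$ nor on $P$. Let $\hat K$ be obtained by replacing $M_u$ and $N_u$ with the sample averages $\hat M_u$ and $\hat N_u$. Denote its eigenvalues by $l_1\ge l_2\ge\cdots$, and let $\hat k$ be the smallest minimizer of

$$C(k)=n\sum_{j>k}l_j+k\log n .\tag{7}$$

This has the fit-plus-penalty form of a two stage description length criterion, with $\hat K$ in place of the sample covariance, although we do not derive it from a code. Let $\Pi$ be the projection on $S$ and $\hat\Pi$ the projection on the first $\hat k$ eigenfunctions of $\hat K$.

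**Theorem 3** *Under Assumptions 1 and 3 the range of $K$ is $S$. Moreover,*

$$\sum_{j>\kappa}l_j=O_p(n^{-1}),\qquad \Pr(\hat k=\kappa)\to1,\qquad \|\hat\Pi-\Pi\|_{HS}=O_p(n^{-1/2}),$$

*where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.*

Thus the signal space is estimated at the parametric rate although both laws are nonparametric and the noise may dominate the signal. No upper bound on $\kappa$ is needed, and no condition on eigenvalue spacings. Since $S$ is finite dimensional, finitely many of the $K_{u_j}$ already have ranges that span it.

# 6 The Limit of Resolution

The constants in Theorem 3 depend on $P$. We now ask what can be achieved uniformly.

For $1<\alpha\le\infty$, let $\mathcal P_\alpha$ consist of all independent pairs of a signal $Y$, of any finite dimension, and a noise $Z$ such that

$$\|Y\|\le1,\qquad EZ=0,\qquad E\|Z\|^2\le1,\qquad \int_{\|x\|>1}\exp(\|x\|^\alpha)\,\nu(dx)\le1 .$$

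For $\alpha=\infty$ the last condition means that no jump has norm above one. Let $\Gamma_Y$ be the covariance operator of $Y$, and set

$$\varepsilon_n=\begin{cases}(1/\log n)^{1-1/\alpha},&1<\alpha\le2,\\[2pt](\log\log n/\log n)^{1-1/\alpha},&2<\alpha\le\infty .\end{cases}$$

**Theorem 4** *There are constants $0<c<C<\infty$, depending only on $\alpha$, with the following properties.*

*(a) For all large $n$,*

$$c\,\varepsilon_n\le\inf_{\hat\Gamma}\sup_{\mathcal P_\alpha}E\|\hat\Gamma-\Gamma_Y\|_{op}\le C\varepsilon_n ,$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

*(b) Some rule selects $\dim Y$ with probability tending to one, uniformly over the members of $\mathcal P_\alpha$ for which every nonzero eigenvalue of $\Gamma_Y$ is at least $C\varepsilon_n$. If $C$ is replaced by $c$, every rule has worst case error probability at least $1/2-o(1)$.*

The class $\mathcal P_\alpha$ is preserved when either component is multiplied by a number in $(0,1]$. Rescaling the data therefore gives the same rates in (1) for every fixed $\delta>0$. The rate deteriorates to a constant as $\alpha\downarrow1$, in agreement with the Bernoulli example of Section 4.

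For a bounded scalar signal in Gaussian noise of unknown variance, Kotekal (2024) found the minimax rate for that variance to be $\log\log n/\log n$. Theorem 4 with $\alpha=\infty$ has the same rate. Thus infinite dimension, an unknown covariance operator and an unknown distribution of bounded jumps together cost only a constant factor.

The total noise variance can now be estimated as well. Take the estimator $\hat\Gamma$ of part (a) and subtract its $\hat k$ largest eigenvalues from the total sample variance. At each member of $\mathcal P_\alpha$ the result differs from $E\|Z\|^2$ by $O_p(\varepsilon_n)$.

# Appendix: Proofs

We use the following standard facts.

**F1.** An infinitely divisible vector in $\mathbb R^d$ has an everywhere finite moment generating function if and only if its Lévy measure, outside the unit ball, has all exponential moments. That function is then $e^\Psi$, where $\Psi$ is the entire function given by the Lévy–Khintchine formula (Sato, 1999, Theorem 25.17).

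**F2.** If two entire functions of order at most $p$ have the same zeros with the same multiplicities, their ratio is the exponential of a polynomial of degree at most $p$ (Hadamard).

**F3.** A cumulant generating function that is a polynomial has degree at most two (Marcinkiewicz; see Linnik and Ostrovskii, 1977).

**F4.** If convolutions $\mu_m*\lambda_m$ converge weakly on $\mathcal H$, there are $x_m$ such that $\mu_m*\delta_{x_m}$ and $\lambda_m*\delta_{-x_m}$ are relatively compact sequences. Weak limits of infinitely divisible laws are infinitely divisible (Parthasarathy, 1967, Chapters III and VI).

**F5.** There is an absolute constant $C_0\geq 1$ with this property. If $f$ is entire, $f(0)=1$ and $|f(z)|\le e^{2|z|}$, then for each $r>0$ there is $\rho\in[r/2,r]$ such that $|f|\ge e^{-C_0r}$ on $|z|=\rho$. This follows from the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11).

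**F6.** A polynomial of degree at most $m$ that is bounded by one on $[-is,is]$ is bounded by $(3r/s)^m$ on $|z|\le r$, for $r\ge s$ (Bernstein).

**Proof of Lemma 1:** Let $Q$ be the projection on $F^\perp$. Since $\varphi_Ye^\psi=\varphi_{\tilde Y}e^{\tilde\psi}$, the functions $\varphi_Y$ and $\varphi_{\tilde Y}$ are nonzero on the same set $U$. This set contains a ball about the origin.

Fix $u\in U$. Both functions are invariant under translation by $F^\perp$, so $\exp\{(\psi-\tilde\psi)(u+w)\}$ is constant in $w\in F^\perp$. By continuity the exponent is constant too. Its second difference with step $h\in F^\perp$ gives

$$\langle h,(\Sigma-\tilde\Sigma)h\rangle+2\int e^{i\langle w,Qx\rangle}e^{i\langle u,x\rangle}(1-\cos\langle h,Qx\rangle)\,(\nu-\tilde\nu)(dx)=0\qquad(w\in F^\perp).$$

As a function of $w$, the integral is the Fourier transform of a finite complex measure on $F^\perp$. The transform is constant, so the measure is concentrated at the origin.

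For $\eta>0$ put $A_\eta=\{x:\|Qx\|>\eta\}$. Let $\mu$ be the image under $Q$ of the finite measure $1_{A_\eta}(x)e^{i\langle u,x\rangle}(\nu-\tilde\nu)(dx)$. We have shown that $(1-\cos\langle h,y\rangle)\mu(dy)=0$. As $h$ ranges over a countable dense subset of $F^\perp$, the sets $\{y:\cos\langle h,y\rangle\ne1\}$ cover $F^\perp\setminus\{0\}$. Hence $\mu=0$, and

$$\int_{A_\eta}e^{i\langle u,x\rangle}(\nu-\tilde\nu)(dx)=0\qquad(u\in U).$$

Using this at $u$ and at $0$, we obtain $\int_{A_\eta}k(u,x)(\nu-\tilde\nu)(dx)=i\langle u,c_\eta\rangle$ on $U$, with $c_\eta\in\mathcal H$ independent of $u$. As $\eta\downarrow0$ the left side converges, uniformly on bounded sets, to the integral over $\mathcal H\setminus F$. Because $U$ contains a ball, $c_\eta$ converges to some $c$. It follows that

$$\varphi_Y(u)\varphi_{Z_F}(u)e^{i\langle u,c\rangle}=\varphi_{\tilde Y}(u)\varphi_{\tilde Z_F}(u)$$

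on $U$. Off $U$ both sides vanish. □

**Proof of Lemma 2:** Taking $w=0$ in (3) shows that $V=\langle v,Y\rangle$ is normal with variance $2b$. Suppose that $v\not\perp S(Y)$, so that $b>0$. Taking $w=sv$ gives $\langle c,v\rangle=2b$.

Put $Y_0=Y-cV/(2b)$ and $w_0=w-v\langle c,w\rangle/(2b)$. Then $\langle c,w_0\rangle=0$, and so

$$Ee^{i\langle w,Y_0\rangle+itV}=\varphi_Y(w_0+tv)=\varphi_Y(w_0)\,Ee^{itV}.$$

Thus $Y_0$ and $V$ are independent. A linear functional that is degenerate for an independent sum is degenerate for each summand, so $S(Y_0)\subseteq S(Y)$. The inclusion is strict because $\langle v,Y_0\rangle=0$. This contradicts the assumption that $Y$ is reduced. □

**Proof of Lemma 3:** Projecting $v$ on $S=S(Y)$, we may work within $S$. Let $\Lambda(w)=\log Ee^{\langle w,Y\rangle}$, which is convex and real analytic on $S$. Put $p=\beta/(\beta-1)$.

*The zeros do not move.* Fix $u$, and for real $t$ set $f_t(z)=Ee^{z\langle u+tv,Y\rangle}$. By Young's inequality $f_t$ is entire of order at most $p$. Also $\partial_tf_t/f_t=zR_{u+tv,v}(z)$.

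Take a circle $|z|=\rho$ free of zeros of $f_{t_0}$. It remains free of zeros for $t$ near $t_0$. The sum of the $l$th powers of the zeros inside it is $s_l(t)=(2\pi i)^{-1}\oint z^lf_t'/f_t\,dz$. Integration by parts and (4) give

$$\frac{ds_l}{dt}=\frac1{2\pi i}\oint z^l\,\partial_z\{zR_{u+tv,v}(z)\}\,dz=-\frac{l}{2\pi i}\oint z^lR_{u+tv,v}(z)\,dz=0 .$$

Power sums determine the zeros inside the circle, and $\rho$ can be arbitrarily large. The multiplicity of any given point as a zero of $f_t$ is therefore locally constant in $t$, and hence constant.

*The dependence on $t$ is quadratic.* By F2, $\Lambda(z(u+tv))-\Lambda(zu)$ is a polynomial in the real variable $z$ of degree at most $p$. Every homogeneous term of degree greater than $p$ in the Taylor series of $\Lambda$ is thus invariant under translation along $v$. So $\partial_v\Lambda$ is a polynomial near the origin and, by analyticity, on all of $S$.

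It follows that $\Lambda(w+tv)-\Lambda(w)$ is a polynomial in $(w,t)$. For fixed $w$ it is the cumulant generating function of $\langle v,Y\rangle$ under an exponentially tilted law. By F3,

$$\Lambda(w+tv)=\Lambda(w)+a(w)t+b(w)t^2,$$

where $a$ and $b\ge0$ are polynomials.

*The coefficients.* Convexity gives $\Lambda(w+tv)\le\frac12\Lambda(2w)+\frac12\Lambda(2tv)$. Letting $t\to\infty$ yields $b(w)\le2b(0)$, so the polynomial $b$ is bounded and hence constant. Then $\Lambda+ta$ is convex for every real $t$. Letting $t\to\pm\infty$ shows that $a$ is affine, say $a(w)=a_0+\langle c,w\rangle$.

Exponentiating and continuing to imaginary arguments gives (3). Lemma 2 completes the proof. □

**Proof of Theorem 1:** Apply Lemma 1 with $F=S+S(\tilde Y)$, absorbing the translation into $\tilde Z_F$. Then

$$Y+Z_F=\tilde Y+\tilde Z_F\quad\text{in law}.\tag{8}$$

Let $v\perp S(\tilde Y)$. For (a) and (c) it suffices to show that $v\perp S$.

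(a) By Assumption 2 and F1, every linear functional of the left side of (8) has a finite moment generating function. By independence the same is true of $\tilde Y$ and $\tilde Z_F$. Fix $u$, and apply F1 to the pair $(\langle u,Z_F\rangle,\langle v,Z_F\rangle)$ and to its counterpart for $\tilde Z_F$. This gives entire functions $\Psi,\tilde\Psi$ on $\mathbb C^2$ with

$$E[e^{\langle zu+tv,Y\rangle}]\,e^{\Psi(z,t)}=E[e^{z\langle u,\tilde Y\rangle}]\,e^{\tilde\Psi(z,t)}.\tag{9}$$

The logarithmic derivative at $t=0$ is $R_{u,v}(z)=\partial_t(\tilde\Psi-\Psi)(z,0)$ wherever the left side is defined. The right side is entire, so (4) holds by Cauchy's theorem. Lemma 3 gives $v\perp S$.

(b) By (9) with $t=0$, the functions $Ee^{z\langle u,Y\rangle}$ and $Ee^{z\langle u,\tilde Y\rangle}$ have the same zeros. Both have order at most one, so by F2 their ratio is $e^{cz}$ for some $c$. Hence $\langle u,Y-EY\rangle$ and $\langle u,\tilde Y-E\tilde Y\rangle$ have the same law for every $u$. Being analytic, $\varphi_Y$ is nonzero on a dense set, and it can therefore be cancelled to identify the noise.

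(c) Here $Z_F$ and $\tilde Z_F$ are Gaussian. By (8), $\varphi_Y(w)=\varphi_{\tilde Y}(w)\exp\{i\langle a_1,w\rangle-\frac12\langle w,Bw\rangle\}$ for some $a_1$, with $B=\tilde\Sigma-\Sigma$. Since $\varphi_{\tilde Y}(w+tv)=\varphi_{\tilde Y}(w)$, equation (3) holds with $c=Bv$. Lemma 2 applies. □

**Proof of Theorem 2:** We first show that $\mathcal M_k$ is weakly closed. Suppose that the laws of $Y_m+Z_m$ converge to $P$ and that $\dim Y_m\le k$. By F4, after translation and passage to a subsequence, $Y_m$ and $Z_m$ converge in law to some $Y$ and some infinitely divisible $Z$, whose convolution is $P$.

Any $k+2$ independent copies of $Y_m$ are affinely dependent almost surely. This is a closed condition, so it holds for $Y$. Any $k+2$ points in the support of $Y$ are therefore affinely dependent, and $P\in\mathcal M_k$.

Next, $Ed(P_n,P)\le1/(2\sqrt n)$, and changing one observation changes $d(P_n,P)$ by at most $1/n$. The bounded differences inequality gives

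$$\Pr\{\sqrt n\,d(P_n,P)\ge\tfrac12+x\}\le e^{-2x^2}\qquad(x>0).\tag{10}$$

This proves the assertion about the level. If $k<\kappa(P)$, closedness gives $d(P,\mathcal M_k)>0$, which proves the assertion about the power.

For such $k$ there is $k'$ with $d(P,\mathcal M_{k'})<d(P,\mathcal M_k)$, because finitely supported laws are dense. Almost surely the criterion eventually prefers $k'$ to $k$, so $\liminf\tilde k\ge\kappa(P)$. If $\kappa(P)<\infty$, the event $\tilde k>\kappa(P)$ requires $n\,d(P_n,P)^2\ge\log n$. By (10) this has probability at most $n^{-2+o(1)}$, and the Borel–Cantelli lemma finishes the argument. The last statement follows from Theorem 1(a). □

**Proof of Theorem 3:** Let $p=\beta/(\beta-1)$. The tilted mean of the noise is the entire vector function

$$m_u(z)=\frac{E[Ze^{z\langle u,Z\rangle}]}{E[e^{z\langle u,Z\rangle}]}=a+z\Sigma u+\int x\big(e^{z\langle u,x\rangle}-1_{\{\|x\|\le1\}}\big)\nu(dx).$$

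The zeros of $M_u$ are those of $Ee^{z\langle u,Y\rangle}$, and away from them

$$\langle v,N_u\rangle/M_u=R_{u,v}+\langle v,m_u\rangle .\tag{11}$$

By Assumption 3 and Young's inequality, $\sup_{|z|\le1}\|m_u(z)\|$ and $\log Ee^{\pm4\langle u,X\rangle}$ are at most $C\exp(C\|u\|^p)$. Also $E\|X\|^4<\infty$. The Cauchy–Schwarz inequality now gives

$$B(u):=\sup_{|z|\le1}E\big[(\|X\|+\|m_u(z)\|)^2e^{2|\langle u,X\rangle|}\big]\le\exp\{C\exp(C\|u\|^p)\}.$$

Hence $\sum_j\omega_jB(u_j)<\infty$ by (6). Taking $h=0$ in (5) shows that $K$ and, almost surely, $\hat K$ have finite trace.

*Directions orthogonal to the signal.* If $v\perp S$ then $\langle v,N_u\rangle=\langle v,m_u\rangle M_u$. Since $\langle v,m_u\rangle$ is a uniform limit of polynomials on the circle, $Kv=0$. Using the same polynomials in the sample version of (5),

$$\langle v,\hat K_uv\rangle\le\frac1{2\pi}\int_0^{2\pi}\Big|\frac1n\sum_{i=1}^n\langle v,X_i-m_u(z)\rangle e^{z\langle u,X_i\rangle}\Big|^2d\phi,\qquad z=e^{i\phi}.$$

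The summands are independent with mean zero. Take expectations, and sum over an orthonormal basis of $S^\perp$ and over $j$. With $Q=I-\Pi$ this gives

$$E\operatorname{tr}(Q\hat KQ)\le n^{-1}\sum_j\omega_jB(u_j).\tag{12}$$

Ky Fan's principle yields $\sum_{j>\kappa}l_j\le\operatorname{tr}(Q\hat KQ)=O_p(n^{-1})$.

*Directions in the signal space.* Suppose that $\kappa\ge1$. By the strong law in Banach spaces, almost surely $\hat M_{u_j}\to M_{u_j}$ and $\hat N_{u_j}\to N_{u_j}$ uniformly on the closed unit disc, for every $j$. We claim that on this event

$$\liminf_{n\to\infty}\ \min_{v\in S,\ \|v\|=1}\langle v,\hat Kv\rangle>0 .\tag{13}$$

If not, then along a subsequence there are unit vectors $v_n\to v$ in $S$ with $\langle v_n,\hat Kv_n\rangle\to0$. For each $u=u_j$ there are then polynomials $h_n$ such that $\langle v_n,\hat N_u\rangle-h_n\hat M_u\to0$ in mean square on the unit circle. By Cauchy's formula the convergence is uniform on $|z|=1/2$.

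If $M_u$ has no zero on that circle, $h_n$ converges uniformly there to $\langle v,N_u\rangle/M_u$. Cauchy's theorem and (11) then give (4) with $\rho=1/2$. By continuity and the density of $(u_j)$, the same holds for every $u$ such that $M_u$ has no zero on $|z|=1/2$. Since $R_{su,v}(z)=R_{u,v}(sz)$, it holds for every admissible radius. Lemma 3 gives $v\perp S$, a contradiction.

This proves (13), and hence $\liminf l_\kappa>0$. The same argument without hats shows that $K$ is positive definite on $S$, so its range is $S$.

*The criterion.* For all $k>\kappa$ we have $C(k)-C(\kappa)\ge\log n-n\sum_{j>\kappa}l_j$. For $k<\kappa$ we have $C(k)-C(\kappa)\ge nl_\kappa-\kappa\log n$. Both bounds are positive with probability tending to one. Finally, on $\{\hat k=\kappa\}$ the inequality $\hat K\ge l_\kappa\hat\Pi$ gives

$$\|\hat\Pi-\Pi\|_{HS}^2=2\operatorname{tr}(Q\hat\Pi Q)\le2\operatorname{tr}(Q\hat KQ)/l_\kappa=O_p(n^{-1}).$$

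When $\kappa=0$ only the comparison with $k>\kappa$ is needed. □

**Proof of Theorem 4:** Let $p=\alpha/(\alpha-1)$, with $p=1$ if $\alpha=\infty$. Thus $\alpha\le2$ corresponds to $p\ge2$. Throughout, $n$ is large and constants depend only on $\alpha$.

*Upper bounds. Step 1: the estimator.* Put $T=\frac14\sqrt{\log n}$, and measure the distance between two laws by the supremum over $\|u\|\le T+1$ of the difference of their characteristic functions. Since $E\|X\|^2\le2$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected distance from $P_n$ to $P$ by $CT/\sqrt n$.

Fix a sequence in $\mathcal P_\alpha$ whose observed laws are dense, for this distance, among those generated by $\mathcal P_\alpha$. Select the first member $(\tilde Y,\tilde Z)$ whose observed law is within $2n^{-2/5}$ of $P_n$, and set $\hat\Gamma=\Gamma_{\tilde Y}$. Set $\hat\Gamma=0$ if there is none.

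Outside an event of probability at most $CTn^{-1/10}=o(\varepsilon_n)$, a member is selected and its observed law is within $3n^{-2/5}$ of $P$. We show that this implies

$$\|\Gamma_{\tilde Y}-\Gamma_Y\|_{op}\le C'\varepsilon_n .\tag{14}$$

The loss never exceeds one, so (14) gives the upper bound in (a). Counting the eigenvalues of $\hat\Gamma$ above $C'\varepsilon_n$ gives the rule in (b), by Weyl's inequality.

*Step 2: a Wronskian.* Fix a unit vector $u$. Let $A$ and $B$ be the moment generating functions of $\langle u,Y\rangle$ and $\langle u,\tilde Y\rangle$, so that $|A|,|B|\le e^{|z|}$. Let $\Psi$ and $\tilde\Psi$ be the cumulant generating functions of $\langle u,Z\rangle$ and $\langle u,\tilde Z\rangle$. Put $g=\Psi-\tilde\Psi$, $M=Ae^\Psi$ and $\tilde M=Be^{\tilde\Psi}$, and define

$$W=A'B-AB'+g'AB=e^{-\Psi-\tilde\Psi}\,(M'\tilde M-M\tilde M').\tag{15}$$

The first expression controls the growth of $W$. We have

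$$|\Psi'(z)|\le|z|\Big\{\langle u,\Sigma u\rangle+\int\|x\|^2e^{|z|\|x\|}\nu(dx)\Big\},$$

and likewise for $\tilde\Psi$. Young's inequality then gives

$$\max_{|z|\le R}|W(z)|\le\exp(C_1R^p)\qquad(R\ge1).\tag{16}$$

The second expression shows that $W$ is small on a segment. The function $D(t)=M(it)-\tilde M(it)$ satisfies $|D|\le3n^{-2/5}$ on $[-T-1,T+1]$, and $|D''|\le4$. Taylor's formula with step $n^{-1/5}$ gives $|D'|\le Cn^{-1/5}$ on $[-T,T]$. Furthermore $-\operatorname{Re}\Psi(it)\le t^2/2$, and likewise for $\tilde\Psi$. Hence

$$|W(it)|\le Ce^{T^2}n^{-1/5}\le n^{-1/8}\qquad(|t|\le T).\tag{17}$$

*Step 3: extrapolation.* Let $r=c_1/\varepsilon_n$, $s=\min(r,T)$ and $R=3er$. By (16), the Taylor polynomial $W_m$ of degree $m$ satisfies $|W-W_m|\le e^{C_1R^p}(|z|/R)^m$ for $|z|\le r$. Combine this with (17) to bound $W_m$ on $[-is,is]$, and apply F6. The result is

$$\max_{|z|\le r}|W|\le(3r/s)^mn^{-1/8}+2e^{C_1R^p-m}.$$

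Take $m=\lceil C_2r^p\rceil$, with $C_2$ so large that the second term is at most $\frac12e^{-C_0r}$ for all $r\ge1$. The first term is at most $e^{-m}\le\frac12e^{-C_0r}$ provided that

$$m\log(3er/s)\le\tfrac18\log n .$$

This holds when $c_1$ is small enough:

- If $p\ge2$, then $r\le T$, so $s=r$, and $m\le2C_2c_1^p\log n$.
- If $p<2$, then $\log(3er/s)\le\log\log n$ and $m\le2C_2c_1^p\log n/\log\log n$.

In both cases,

$$\max_{|z|\le r}|W|\le e^{-C_0r}.\tag{18}$$

*Step 4: separating the variances.* By F5 there is $\rho\in[r/2,r]$ with $|AB|\ge e^{-C_0r}$ on $|z|=\rho$. On that circle $\big|\log|A/B|\big|\le Cr$, and (15) and (18) give

$$|A'/A-B'/B+g'|=|W/(AB)|\le1 .$$

The periodic function $G(\phi)=(\log|A/B|+\operatorname{Re}g)(\rho e^{i\phi})$ therefore has $|G'|\le\rho$. Integration by parts shows that $\int_0^{2\pi}G(\phi)\cos2\phi\,d\phi=O(r)$. Since $g$ is entire with real coefficients,

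$$\tfrac12\pi\rho^2g''(0)=\int_0^{2\pi}\operatorname{Re}g(\rho e^{i\phi})\cos2\phi\,d\phi=O(r).$$

Thus $|g''(0)|\le C/r$. Differentiating $W/(AB)$ at the origin gives

$$\langle u,(\Gamma_Y-\Gamma_{\tilde Y})u\rangle+g''(0)=W'(0)-W(0)\,(AB)'(0).$$

The right side is $O(e^{-C_0r})$ by (18) and Cauchy's estimate. All bounds are uniform in $u$, which proves (14).

*Lower bounds.* We construct two scalar models, to be multiplied by a fixed unit vector. The construction uses a signed compound Poisson approximation of the kind introduced by Kornya (1983). We work in the convolution algebra of finite signed measures on $\mathbb R$, with the total variation norm.

Let $m=\lceil C_3/\varepsilon_n\rceil$, $J=\lfloor m^p\rfloor$, $q=e^{-2}/2$ and $\Delta=\delta_{1/m}-\delta_0$. The law $\mu=(\delta_0+q\Delta)^m$ is a rescaled binomial on $[0,1]$ with variance $q(1-q)/m$. Since $\|q\Delta\|=e^{-2}$, we may write $\mu=\exp(\sigma+\varrho)$, where

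$$\sigma=m\sum_{l=1}^{J}\frac{(-1)^{l+1}}{l}(q\Delta)^l,\qquad\varrho=m\sum_{l>J}\frac{(-1)^{l+1}}{l}(q\Delta)^l .$$

The measure $\sigma$ has total mass zero and is carried by $\{j/m:0\le j\le J\}$. For $j\ge1$ it satisfies $|\sigma\{j/m\}|\le2me^{-2j}/j$. Let $\nu_+$ and $\nu_-$ be its positive and negative parts away from the origin. Then

$$\int x\,d\nu_\pm\le\tfrac12,\qquad\int x^2\,d\nu_\pm\le\tfrac12,\qquad\int_{x>1}e^{x^\alpha}d\nu_\pm\le2\sum_{j>m}e^{-j}\le1 .$$

The last bound uses $(j/m)^\alpha\le j$ for $j\le m^p$. When $\alpha=\infty$ we have $J=m$, and no jump exceeds one.

Let $\lambda_\pm$ be the compound Poisson laws with Lévy measures $\nu_\pm$, and let $\gamma$ be the normal law with mean $-1/2$ and variance $1/2$. Set

$$P^0=\lambda_+*\gamma,\qquad P^1=\mu*\lambda_-*\gamma .$$

The means of $\lambda_\pm*\gamma$ lie in $[-1/2,0]$. After these means are transferred to the signals, both models belong to $\mathcal P_\alpha$. The first signal is constant. The second has dimension one and variance $q(1-q)/m$, which is of order $\varepsilon_n$.

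Because $\exp(\sigma)*\lambda_-=\lambda_+$, we have $P^1-P^0=\lambda_+*(\exp\varrho-\delta_0)*\gamma$. Also $\|\varrho\|\le me^{-2J}\le1$. Therefore

$$\|P^1-P^0\|\le e\,\|\varrho*\gamma\|\le e\,m\,q^J\|\Delta^J*\gamma\| .$$

The last norm is at most $2^J$. It is also at most $m^{-J}$ times the $L^1$ norm of the $J$th derivative of the density of $\gamma$. By the orthogonality relations for Hermite polynomials, that $L^1$ norm is at most $2^{J/2}\sqrt{J!}$. Consequently

$$\|P^1-P^0\|\le e\,m\,e^{-2J}\min\big(1,\sqrt J/m\big)^J .$$

If $p\ge2$ this is at most $e^{-J}$, where $J\sim C_3^p\log n$. If $p<2$ it is at most $\exp\{-(1-p/2)J\log m\}$, where $J\log m\sim(C_3^p/p)\log n$. In either case a large $C_3$ makes it at most $n^{-2}$.

The laws of the two samples then differ by at most $1/n$ in total variation, so any test between them has error probabilities summing to at least $1-1/n$. This proves the lower bound in (b). An estimator of $\Gamma_Y$ with error below $q(1-q)/(2m)$ identifies the model, so the lower bound in (a) follows as well. □
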